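# The cost of estimating the dominant direction in tests for integer integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo and Shang test the integration order of a curve-valued time series by applying a KPSS-type statistic along the leading principal direction of its partial sums. We determine what this choice of direction does to the asymptotic size. For linear processes with four moments, the null limit is the tabulated one if and only if the long-run covariance has rank one. If that operator has eigenvalues $\lambda_k$, the ratio of actual to nominal upper-tail size converges, as the level $\alpha$ tends to zero, to
$$\mathcal C=\sum_j\prod_{k\ne j}|1-\lambda_k/\lambda_j|^{-1}\in[1,\infty].$$
This holds for every spectrum and for both the I(0) and the I(1) test. For the I(0) tests, the ratio is below $3\mathcal C$ at every level up to 5%, and there is a phase transition at the roughness of Brownian motion. Specifically, if $\lambda_k\sim ck^{-a}$, their upper-tail size is of order $\alpha$ for $a>2$ under a spacing condition, but exceeds a power $\alpha^\gamma$ with $\gamma<1$ for $1<a<2$ and small $\alpha$. We also find their lower-tail exponent when $\sum_k\lambda_k^{1/2}<\infty$, and give a calibration that is valid under the null.

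## 1 Introduction

Inference on functional time series often begins by projecting the curves on an estimated direction. For stationarity tests in the tradition of Kwiatkowski et al. (1992), Horváth et al. (2014) and Kokoszka and Young (2016) use eigenvectors of the estimated long-run covariance. These converge to fixed directions when the eigenvalues are distinct, so their estimation has no effect in the limit.

Seo and Shang (2025) need a direction that finds the most persistent component whatever its order. They use the leading eigenvector of the sample covariance of the partial sums. Under the null this vector stays random in the limit, and it depends on the same Brownian motion as the statistic. Their null limits treat it as fixed. We ask how much this selection costs.

The answer involves the whole spectrum of the long-run covariance. Because the statistic is standardized, a large value can arise along any eigenvector, however small its eigenvalue, and all eigenvectors contribute at the same exponential rate. We compute each contribution and prove that their sum is the exact inflation factor, with no restriction on the dimension or on the eigenvalue gaps. The sum converges for regularly spaced eigenvalues decaying like $k^{-a}$ with $a>2$, and it diverges for Brownian curves. For rougher curves, selection changes even the exponent of the I(0) null tail.

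The closest work concerns Gaussian principal components. Zolotarev (1961) gives the tail of a Gaussian quadratic form. Kuriki and Takemura (2001) and Kuriki et al. (2022) approximate the tail of the largest singular value by the tube method. There the directions of maximal variance dominate, which is not so after standardization. Taylor et al. (2016), Choi et al. (2017) and Perry et al. (2024) obtain exact selective inference for principal components in isotropic noise by conditioning. Läuter (1996) identifies data-driven scores that preserve exact null laws, and Shimizu and Wang (2026) derive the exact law of leading sample eigenvectors. To our knowledge, the constant $\mathcal C$, the dimension-free bound and the phase transition are new. The first two are proved for general Gaussian models, including ordinary principal component analysis (PCA).

Section 2 defines the statistics. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Supplementary Material.

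## 2 Preliminary

### 2.1 Notation

Let $\mathcal H$ be a separable real Hilbert space. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The standard normal density on $\mathbb R^n$ is $\varphi_n$, and $\varphi=\varphi_1$.

Let $\Lambda\neq0$ be a covariance operator with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, finite or infinite in number, and eigenvectors $e_k$. Put
$$c_j=\prod_{k\ne j}\Big|1-\frac{\lambda_k}{\lambda_j}\Big|^{-1},\qquad \mathcal C(\Lambda)=\sum_jc_j .$$
Thus $\mathcal C(\Lambda)=\infty$ if an eigenvalue is repeated, and $\mathcal C(\Lambda)=1$ exactly when $\Lambda$ has rank one.

### 2.2 Variance-ratio statistics

For a sample $\mathbf Z=\{Z_t\}$, let $\mathcal K_T(\mathbf Z)=\sum_t(\sum_{s\le t}Z_s)\otimes(\sum_{s\le t}Z_s)$. Let $\Lambda_T(\mathbf Z)$ be the Bartlett long-run covariance estimator with bandwidth $q$. Write $\mathbf Y_0$ for the initialized observations, $\mathbf Y_1$ for their first differences, and $\bar h_T$ for the leading unit eigenvector of $\mathcal K_T(\mathbf Y_0)$. The statistics of Seo and Shang (2025) for the I(0) and I(1) hypotheses are
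$$V_i=T^{-2}\frac{\langle\mathcal K_T(\mathbf Y_i)\bar h_T,\bar h_T\rangle}{\langle\Lambda_T(\mathbf Y_i)\bar h_T,\bar h_T\rangle},\qquad i=0,1.$$
The statistic $\widetilde V_0$ is $V_0$ computed from demeaned data.

## 3 The size of the tests

### 3.1 Assumptions

**Assumption N.** The null series ($\mathbf Y_0$ for $V_0$ and $\widetilde V_0$, and $\mathbf Y_1$ for $V_1$) is $X_t=\sum_{k\ge0}\Psi_k\varepsilon_{t-k}$. Here $\sum_k\|\Psi_k\|<\infty$, and the $\varepsilon_t$ are iid with mean zero and $E\|\varepsilon_t\|^4<\infty$. The long-run covariance $\Lambda$ of $X_t$ is nonzero, $q\to\infty$ and $q/T\to0$.

This is the I(0) property used by Seo and Shang, with a fourth moment added. It permits anti-persistent components, and $\Lambda$ may have infinite rank. All three limits are cases of the following model.

**Assumption G.** $W$ is a nonzero centred Gaussian element of a separable Hilbert space $\mathcal E$, with covariance eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. The operator $S$ on $\mathcal E$ is bounded and injective. Either $S=I$, or infinitely many $\kappa_n$ are positive.

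Take independent copies $W_k$ of $W$, and define $M:\mathcal H\to\mathcal E$ by $Mh=\sum_k\sqrt{\lambda_k}\langle h,e_k\rangle W_k$. Let $\bar h$ maximize $\|SMh\|$ over unit vectors. It is almost surely unique up to sign (Lemma A.1). Set
$$V=\frac{\|M\bar h\|^2}{\langle\Lambda\bar h,\bar h\rangle},\qquad U=\|W\|^2 .$$
If $\bar h$ were fixed, $V$ would have the law of $U$. This is the tabulated law.

### 3.2 The null limit

**Proposition 3.1.** *Under Assumption N, each statistic converges in distribution to $V$, with $\mathcal E=L^2[0,1]$ and the following choices.*

- *For $V_0$, $W$ is Brownian motion and $S=I$.*
- *For $\widetilde V_0$, $W$ is the Brownian bridge and $S=I$.*
- *For $V_1$, $W$ is Brownian motion and $(Sw)(r)=\int_0^rw$.*

*The law of $V$ has no atoms. If $S=I$, then*
$$P(V\le x)\le\prod_kP(U\le x\lambda_1/\lambda_k).\tag{1}$$

**Remark 3.1.** Propositions 3.2, 3.4 and 3.6 of Seo and Shang (2025) give $U$ as the null limit for any finite dimension of the dominant subspace. By (1) and Proposition 3.2 below, that limit is correct if and only if $\Lambda$ has rank one. If $\Lambda$ is a projection of rank $p$, (1) shows that the upper-tail I(0) tests of nominal level $\alpha$ have size at least $1-(1-\alpha)^p$. Their results under alternatives are not at issue here.

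### 3.3 The upper tail

Our main result is the following.

**Proposition 3.2 (The cost of selection).** *Let Assumption G hold, and let $\Lambda$ be any nonzero covariance operator.*

*(i) In $[1,\infty]$,*
$$\lim_{x\to\infty}\frac{P(V>x)}{P(U>x)}=\mathcal C(\Lambda).$$

*(ii) If $S=I$, then for every $x\ge4\kappa_1$,*
$$P(U>x)\le P(V>x)\le\sqrt{\pi e}\;\mathcal C(\Lambda)\,P(U>x).$$

The limit depends on neither $W$ nor $S$, so it is the same for all three tests. In (ii), $\sqrt{\pi e}<3$. For Brownian motion and the bridge, $4\kappa_1$ equals $16/\pi^2\approx1.621$ and $4/\pi^2\approx0.405$. The tabulated upper 5% points are about $1.656$ and $0.461$, so (ii) covers all levels up to 5%.

**Remark 3.2 (Ordinary PCA).** Take $W$ standard normal in $\mathbb R^n$ and $S=I$. Then $V=n\hat\lambda_1/\langle\Lambda\hat h,\hat h\rangle$, where $(\hat\lambda_1,\hat h)$ is the leading eigenpair of the second-moment operator of $n$ independent $N(0,\Lambda)$ curves. So $V/n$ is the ratio of in-sample to out-of-sample variance on the first component. For each $n$, its upper tail is asymptotically $\mathcal C(\Lambda)$ times that of $\chi^2_n/n$.

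### 3.4 Smooth and rough curves

In this subsection and the next, $S=I$ and $W$ is Brownian motion or the Brownian bridge. The results therefore concern $V_0$ and $\widetilde V_0$.

**Proposition 3.3 (Phase transition).** *Suppose that $\lambda_k\sim ck^{-a}$ with $c>0$ and $a>1$. Let $\gamma(x)=\log P(V>x)/\log P(U>x)$.*

*(i) If $a>2$ and $\inf_kk^{a+1}(\lambda_k-\lambda_{k+1})>0$, then $\mathcal C(\Lambda)<\infty$.*

*(ii) If $a\ge2$, then $\gamma(x)\to1$ as $x\to\infty$.*

*(iii) If $1<a<2$, put $\beta_a=\sum_{n\ge2}(\kappa_n/\kappa_1)^{1/(a-1)}$, which is less than $1$. Then*
$$\cos^2\frac{\pi a}2\le\liminf_{x\to\infty}\gamma(x)\le\limsup_{x\to\infty}\gamma(x)\le\cos^2\frac{\pi a}2+\beta_a\sin^2\frac{\pi a}2<1 .$$

For example, when $a=3/2$ the exponent for $V_0$ lies between $0.5$ and $0.508$. On the logarithmic scale, a small nominal level $\alpha$ then gives an actual size close to $\sqrt\alpha$. Both bounds tend to zero as $a\downarrow1$.

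### 3.5 The lower tail

The lower tail is used to detect anti-persistence. There, selection makes the tests conservative.

**Proposition 3.4.** *If $\sum_k\lambda_k^{1/2}<\infty$, then*
$$\lim_{x\downarrow0}\frac{\log P(V\le x)}{\log P(U\le x)}=\frac{\operatorname{tr}\Lambda}{\lambda_1}.$$
*If $\lambda_k\sim ck^{-a}$ with $1<a<2$, the limit is infinite.*

Thus $a=2$ separates two regimes in this tail as well.

### 3.6 Calibration

The distribution function $G_\Lambda$ of $V$ depends on $\Lambda$ only through its eigenvalues, and it can be simulated from the definition.

**Corollary 3.1.** *Under Assumption N, let $\widehat V$ be any of the three statistics, and let $\widehat\Lambda$ be the estimator in its denominator. Then $G_{\widehat\Lambda}(\widehat V)$ converges in distribution to the uniform law on $(0,1)$.*

## 4 Examples

With $D(z)=\prod_k(1-z\lambda_k)$, we have $c_j=\lambda_j/|D'(1/\lambda_j)|$. The product formulas for $\sin$, $\cos$ and $\sinh$, together with Euler's $q$-series identity, give the following values for $0<t<1$.

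| Eigenvalues | $\mathcal C(\Lambda)$ |
|---|---|
| $(1,t)$ | $(1+t)/(1-t)$ |
| $(1,2^{-4},3^{-4})$ | $\approx1.166$ |
| $k^{-4}$ | $\sum_j4\pi j/\sinh(\pi j)\approx1.188$ |
| $t^k$ | $\prod_{k\ge1}(1+t^k)/(1-t^k)$, about $8.26$ for $t=1/2$ |
| Brownian motion covariance | $\sum_j4/\{\pi(2j-1)\}=\infty$ |
| Brownian bridge covariance | $\sum_j2=\infty$ |

The second row is the largest dominant subspace in the simulation design of Seo and Shang, apart from its ARMA factors. The constant is close to one, which is consistent with the good sizes they report. In the last two rows the inflation is unbounded, although for the I(0) tests it grows more slowly than any power of $1/\alpha$.

## 5 Concluding remarks

Choosing the direction from the partial sums multiplies small upper-tail levels by an explicit function of the long-run spectrum. Upper-tail rejections, including those read as evidence of an order above one, should therefore be recalibrated when the long-run covariance is far from rank one.

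Some questions remain open. The exponent in Proposition 3.3(iii) is bracketed but not identified. Propositions 3.3 and 3.4 do not treat $V_1$, and the latter omits $a=2$. We have not studied the power or the finite-sample behaviour of the recalibrated tests.

# Supplementary Material

## A Preliminaries

Let $\theta_1\ge\theta_2\ge\cdots>0$ be the covariance eigenvalues of $SW$, and let $g_n$ be its standardized Karhunen–Loève coefficients. Since $S$ is injective, $W=\sum_ng_n\mathsf w_n$ with $\mathsf w_n=E[g_nW]$. Write $W^{(N)}$ for the sum of the first $N$ terms and $g_{nk}$ for the coefficients of $W_k$. Then $SM$ has matrix $(\sqrt{\theta_n}\,g_{nk}\sqrt{\lambda_k})$.

Let $V_{N,p}$ be $V$ computed from $W^{(N)}$ and $\lambda_1,\dots,\lambda_p$. A truncation index that tends to infinity is understood to stop at the rank when the rank is finite.

**Lemma A.1.** *The top singular value of $SM$ is almost surely simple, $V$ has no atoms, and $V_{N,p}\to V$ in probability.*

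*Proof.* Write $(SM)^*SM=\theta_1Z\otimes Z+\Gamma'$, where $Z=\sum_k\sqrt{\lambda_k}g_{1k}e_k$ is independent of $\Gamma'$. Let $h'$ be a leading eigenvector of $\Gamma'$, with $h'=e_1$ if $\Gamma'=0$. Almost surely $\langle Z,h'\rangle\ne0$. The top eigenvalue then exceeds $\|\Gamma'\|$, and it is simple by interlacing.

Now vary $g_{11}$ alone. The quantity $\langle Z,h'\rangle$ vanishes for at most one value. On each remaining interval, $V$ is real analytic in $g_{11}$ and unbounded, because $V\ge\theta_1g_{11}^2/\|S\|^2$. Its level sets are therefore countable, and there are no atoms.

Finally, $V$ is continuous in $(M,\Lambda)$ wherever the top singular value is simple, and the truncations of $M$ converge in Hilbert–Schmidt norm in mean square. ∎

For a positive definite $n\times n$ matrix $B$ and $Z\sim N(0,B)$, put $F_B=\|Z\|^4/\langle BZ,Z\rangle$. In polar coordinates, $(\sqrt{F_B},Z/\|Z\|)$ has density
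$$f_B(r,u)=(\det B)^{-1/2}\,r^{n-1}s^n\,\varphi_n(rsB^{-1/2}u),\qquad s=\|B^{1/2}u\|.$$
Hence $L_B(r^2)=\int f_B(r,u)\,du/\{2\varphi(r)\}$ is the density of $F_B$ relative to the $\chi^2_1$ law. It is continuous on $(0,\infty)$.

In the next two lemmas, $A$ and $\Lambda$ are positive definite matrices of orders $N$ and $p$, and $G$ is an $N\times p$ standard Gaussian matrix. Let $(\sigma,u,h)$ be the top singular triple of $A^{1/2}G\Lambda^{1/2}$, with a random common sign for $(u,h)$. Define
$$s_u=\|A^{1/2}u\|,\quad s_h=\|\Lambda^{1/2}h\|,\quad v=\frac{A^{1/2}u}{s_u},\quad w=\frac{\Lambda^{1/2}h}{s_h},\quad r=\frac{\sigma}{s_us_h}.$$
The singular vector equations give
$$g:=Gw=rs_uA^{-1/2}u,\qquad \xi:=G^\top v=rs_h\Lambda^{-1/2}h .$$
Let $P_v$ and $P_w$ be the projections onto $v^\perp$ and $w^\perp$.

**Lemma A.2.** *The triple $(r,u,h)$ has density*
$$\frac{f_A(r,u)f_\Lambda(r,h)}{2\varphi(r)}\,\Pi(r,u,h),\qquad \Pi=E\big[\det(I-R^\top R/\sigma^2)\,1\{\|R\|<\sigma\}\big]\in[0,1],$$
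*where, for a standard Gaussian matrix $G'$,*
$$R=A^{1/2}\big\{P_vG'P_w-r^{-1}(g-rv)(\xi-rw)^\top\big\}\Lambda^{1/2}.\tag{2}$$

*Proof.* Write the matrix as $\sigma uh^\top+R$ with $Rh=0$, $R^\top u=0$ and $\|R\|<\sigma$. This parametrization is two-to-one. The four blocks of its differential are $d\sigma$, $\sigma\,du-R\,dh$, $\sigma\,dh-R^\top du$ and $dR$. Its Jacobian is therefore $\sigma^{N+p-2}\det(I-R^\top R/\sigma^2)$.

We have $G=g\xi^\top/r+A^{-1/2}R\Lambda^{-1/2}$ and $\langle g,v\rangle=\langle\xi,w\rangle=r$. So (2) holds with $G$ in place of $G'$, and
$$\|G\|_2^2=\|g\|^2+\|\xi\|^2-r^2+\|P_vGP_w\|_2^2 .$$
The map $A^{1/2}:v^\perp\to u^\perp$ multiplies volume by $(\det A)^{1/2}/s_u$, and similarly for $\Lambda$. Change variables from $R$ to $P_vGP_w$ and from $\sigma$ to $r$, and integrate out $P_vGP_w$. The result is
$$\tfrac12(2\pi)^{-(N+p-1)/2}(\det A\det\Lambda)^{-1/2}\,r^{N+p-2}s_u^Ns_h^p\;e^{-(\|g\|^2+\|\xi\|^2-r^2)/2}\,\Pi,$$
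which is the stated density. ∎

Apply the lemma to $A=\operatorname{diag}(\theta_1,\dots,\theta_N)$, and write $L_p$ for $L_{\operatorname{diag}(\lambda_1,\dots,\lambda_p)}$. Since $V_{N,p}=\|\sum_{n\le N}g_n\mathsf w_n\|^2$ with $g=Gw$, the bound $\Pi\le1$ gives
$$P(V_{N,p}>x)\le E\big[1\{\|W^{(N)}\|^2>x\}\,L_p(F_A)\big],\qquad F_A\ge\|SW^{(N)}\|^2/\theta_1,\tag{3}$$
where $F_A$ is computed from $SW^{(N)}$. This reduces the upper bound to the study of $L_p$.

Let $Z\sim N(0,\Lambda)$, $Q_i=\langle\Lambda^iZ,Z\rangle$ and $F=Q_0^2/Q_1$. Let $L=L_\Lambda$ and $D(z)=\det(I-z\Lambda)$. For $0<\phi<\pi/2$, define
$$m(\phi)=\frac{\sin^2\phi}2\int_0^\infty L(y)e^{-y\sin^2\phi/2}\,dy=\frac{\sin^2\phi}2\,E\big[\sqrt{2\pi F}\,e^{F\cos^2\phi/2}\big].\tag{4}$$
Define also
$$\rho(\tau)=\cosh(\pi\tau)\,|EQ_0^{i\tau}|^2,\qquad k_y(\tau)=\frac1\pi\int_{\mathbb R}e^{-y\sinh^2s/2+2i\tau s}\cosh s\,ds .$$

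**Lemma A.3.** *With $z=te^{i\phi}$,*
$$m(\phi)=\frac{\sin^2\phi}2\int_{\mathbb R}\frac1{|D(z)|}\sum_k\frac{\lambda_k}{|1-z\lambda_k|^2}\,dt=\sin\phi\int_{\mathbb R}\frac{\cosh((\pi-2\phi)\tau)}{\cosh\pi\tau}\,\rho(\tau)\,d\tau.\tag{5}$$
*Moreover $L(y)=\int_{\mathbb R}k_y(\tau)\rho(\tau)\,d\tau$, and for $0<\phi<\pi/4$,*
$$L(y)\le\Big(\frac2{\pi y\cos2\phi}\Big)^{1/2}\frac{e^{y\sin^2\phi/2}}{\sin\phi}\,m(\phi).\tag{6}$$

*Proof.* We have $\sqrt{2\pi F}e^{F\cos^2\phi/2}=\int Q_0e^{tQ_0\cos\phi-t^2Q_1/2}\,dt$. Taking Gaussian expectations gives the first formula in (5).

The second rests on an identity reminiscent of Bougerol's (1983). Let $Z'$ be an independent copy of $Z$, and put $Y=\log(\|Z\|/\|Z'\|)$. We claim that
$$\sinh Y\overset d=\langle Z,Z'\rangle/\|Z\|^2.\tag{7}$$
The Gram matrix of $(Z,Z')$ is invariant in law under rotations. It is therefore proportional to a matrix with diagonal entries $1\pm\ell\cos\omega$ and off-diagonal entry $\ell\sin\omega$, where $\omega$ is a uniform angle independent of $\ell\in[0,1]$. For $|\delta|<\pi/2$, the left side of (7) is at most $\tan\delta$ exactly when $\ell\cos\omega\le\sin\delta$. The right side is at most $\tan\delta$ exactly when $\ell\sin(\omega-\delta)\le\sin\delta$. These events have equal probability, which proves (7).

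Given $Z$, the right side of (7) is $N(0,1/F)$. So $Y$ has density
$$p_Y(s)=\cosh s\;E\big[\sqrt{F/2\pi}\,e^{-F\sinh^2s/2}\big]=\frac1\pi\int e^{-2i\tau s}|EQ_0^{i\tau}|^2\,d\tau .$$
Fourier inversion applies because $p_Y$ is continuous and its transform is nonnegative. By Cauchy–Schwarz, $F$ is bounded by a $\chi^2_p$ variable, so the middle expression is analytic near the segment $\{i\delta:|\delta|<\pi/2\}$. A characteristic function that continues analytically from the origin along a segment of the imaginary axis is represented there by its Fourier integral (Lukacs, 1970, Theorem 7.1.1). Taking $s=i(\pi/2-\phi)$ gives the second formula in (5).

Next, shift the contour defining $k_y$ by $\pm i\phi$. Use $\operatorname{Re}\sinh^2(s+i\phi)=\cos2\phi\,\sinh^2s-\sin^2\phi$ and $|\cosh(s+i\phi)|\le\cosh s$. For $\phi<\pi/4$ this gives
$$|k_y(\tau)|\le\Big(\frac2{\pi y\cos2\phi}\Big)^{1/2}e^{y\sin^2\phi/2-2\phi|\tau|}.\tag{8}$$
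The residues at $i\phi$ and $i(\pi-\phi)$, in a strip of height $\pi$, give
$$\int_0^\infty k_y(\tau)e^{-y\sin^2\phi/2}dy=\frac2\pi\int\frac{e^{2i\tau s}\cosh s}{\sinh^2s+\sin^2\phi}\,ds=\frac{2\cosh((\pi-2\phi)\tau)}{\sin\phi\,\cosh\pi\tau}.$$
By (5), $\int e^{-2\phi|\tau|}\rho\,d\tau\le m(\phi)/\sin\phi<\infty$. So (8), used with a smaller angle, justifies Fubini's theorem. The continuous functions $L$ and $\int k_y\rho\,d\tau$ thus have the same Laplace transform on an interval, and they coincide. Finally, (8) gives (6). ∎

We now return to a general $\Lambda$. A subscript $p$ refers to its truncation.

**Lemma A.4.** *If $\mathcal C=\mathcal C(\Lambda)<\infty$, then for all $p$ and $y>0$,*
$$L_p(y)\le\sqrt{\pi e}\,\mathcal C\max\{1,2/\sqrt y\}.$$
*Moreover, $L_p(y)\to\mathcal C$ as $p$ and $y$ tend jointly to infinity.*

*Proof.* The eigenvalues are distinct. Partial fractions give
$$H(z):=\frac1{D_p(z)}=\sum_{j\le p}\frac{(-1)^{j-1}c_{j,p}}{1-z\lambda_j},$$
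and $c_{j,p}$ increases to $c_j$ as $p\ge j$ increases. For $z=te^{i\phi}$,
$$\sin\phi\sum_{k\le p}\frac{\lambda_k}{|1-z\lambda_k|^2}=\operatorname{Im}\Big(e^{i\phi}\frac{H'(z)}{H(z)}\Big).$$
Insert this in (5) and expand $H'$. In the $j$th term substitute $t\lambda_j=\cos\phi+s\sin\phi$, so that $1-z\lambda_j=-e^{i\phi}(s+i)\sin\phi$. We obtain
$$m_p(\phi)=\sum_{j\le p}c_{j,p}I_j,\qquad I_j=\frac12\int_{\mathbb R}\operatorname{Im}\Big(\frac{e^{-i\phi}}{(s+i)^2}\,\frac{(-1)^{j-1}|H(z)|}{H(z)}\Big)ds .$$
Clearly $|I_j|\le\pi/2$, so $m_p(\phi)\le\pi\mathcal C/2$. The first claim follows from (6), with $\sin^2\phi=1/y$ if $y\ge4$ and $\phi=\pi/6$ otherwise.

Now let $\phi\to0$ and $p\to\infty$. For fixed $j$ and $s$, we have $z\to1/\lambda_j$ and $(1-z\lambda_j)H(z)\to(-1)^{j-1}c_j$. Hence $(-1)^{j-1}|H|/H\to-(s+i)/|s+i|$, and
$$I_j\to\tfrac12\int(1+s^2)^{-3/2}\,ds=1.$$
Dominated convergence in $j$ gives $m_p(\phi)\to\mathcal C$.

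It remains to pass from the averages $m_p$ to $L_p$ itself. Since $|EQ_0^{i\tau}|\le1$, (5) gives, uniformly in $p$,
$$m_p(\phi)=2\sin\phi\int_0^\infty e^{-2\phi\tau}\rho_p(\tau)\,d\tau+O(\phi).$$
Taking $\phi=s/\sqrt y$ shows that $\int_0^\infty e^{-2s\omega}\rho_p(\sqrt y\,\omega)\,d\omega\to\mathcal C/(2s)$ for every $s>0$. As $\rho_p\ge0$, the continuity theorem for Laplace transforms shows that $e^{-2\omega}\rho_p(\sqrt y\,\omega)\,d\omega$ converges weakly to $\mathcal Ce^{-2\omega}d\omega$ on $[0,\infty)$.

The substitution $v=\sqrt y\sinh s$ shows that $\sqrt y\,k_y(\sqrt y\,\omega)\to\sqrt{2/\pi}\,e^{-2\omega^2}$ locally uniformly. By (8) with $\sin^2\phi=1/y$, these functions are bounded by a constant times $e^{-2\omega}$ for $y\ge4$. Therefore
$$L_p(y)\to2\mathcal C\sqrt{2/\pi}\int_0^\infty e^{-2\omega^2}d\omega=\mathcal C.\qquad∎$$

The last lemma uses the standard exponential tilting method for small deviations; see Nazarov and Petrova (2023). Suppose that $\mu_k\sim ck^{-a}$ with $a>1$, and put
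$$\nu=1/a,\qquad b=1/(a-1),\qquad c_0=\pi c^\nu/\sin\pi\nu,\qquad \mathfrak s=\tfrac12(1-\nu)c_0(\nu c_0)^b .$$
For $u=\varrho e^{i\psi}$ with $|\psi|<\pi$ fixed and $\varrho\to\infty$, Riemann sums give
$$\sum_k\log(1+u\mu_k)\sim c_0u^\nu,\qquad\sum_k\frac{u\mu_k}{1+u\mu_k}\sim\nu c_0u^\nu.\tag{9}$$
For Brownian motion and the bridge, $a=2$, $c=\pi^{-2}$ and $\mathfrak s=1/8$.

**Lemma A.5.** *Let $Z_n$ be iid centred Gaussian elements with covariance eigenvalues $\mu_k$. Let $\vartheta_n>0$ satisfy $\sum_n\vartheta_n^\nu<\infty$, and let $\Gamma$ be the Gram operator of the vectors $\sqrt{\vartheta_n}Z_n$. For $t,\delta\in(0,1)$ there is $n_0$ such that, for all small $\epsilon$, the event*
$$\|\Gamma/\epsilon-\operatorname{diag}(1,t,\dots,t,0,0,\dots)\|\le\delta,\qquad\operatorname{tr}\Gamma\le(n_0+1)\epsilon,$$
*in which the diagonal operator has rank $n_0$, has probability at least*
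$$\exp\Big\{-\Big(\mathfrak s\,t^{-b}\sum_n\vartheta_n^b+\delta\Big)\epsilon^{-b}\Big\}.$$
*Also, $\log P(\|Z_1\|^2\le\epsilon)\sim-\mathfrak s\epsilon^{-b}$.*

*Proof.* There is $K$ with $\sum_k\log(1+u\mu_k)\le Ku^\nu$ for all $u>0$. Put $\delta'=\delta^2/64$, and choose $n_0$ with $K\sum_{n>n_0}\vartheta_n^\nu\le\delta'/4$. Let $X=\sum_{n>n_0}\vartheta_n\|Z_n\|^2$ and $u=\epsilon^{-1-b}$. Then
$$P(X\le\delta'\epsilon)\ge Ee^{-uX/2}-e^{-u\delta'\epsilon/2}\ge e^{-\delta'\epsilon^{-b}/4}-e^{-\delta'\epsilon^{-b}/2}.$$

For $n\le n_0$, let $t_n\in\{1,t\}$ be the target diagonal entry. Tilt $Z_n$ by a density proportional to $e^{-u_n\|Z_n\|^2/2}$, where $\vartheta_n\nu c_0u_n^{\nu-1}=t_n\epsilon$. By (9), the tilted covariance has trace asymptotic to $t_n\epsilon/\vartheta_n$. Its norm is at most $1/u_n=o(\epsilon)$. So the leading block of $\Gamma/\epsilon$ converges to its target in tilted probability. The log-likelihood ratio is
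$$(1+o_p(1))\,\mathfrak s\,\epsilon^{-b}\sum_{n\le n_0}(\vartheta_n/t_n)^b .$$

The two groups of vectors are independent, and on the two events the off-diagonal block has norm at most $\sqrt{2\delta'}\,\epsilon$. This proves the first claim. The second follows from the case of one vector and the Chernoff bound based on (9). ∎

## B Proofs

**Proof of Proposition 3.1 and Corollary 3.1.** Write $X_t=\Psi\varepsilon_t+X_t'$ with $\Psi=\sum_k\Psi_k$. The trace of the spectral density of $X'$ is continuous and vanishes at zero, so $E\|\sum_{t=1}^nX'_t\|^2=o(n)$.

Define $(M_Th)(r)=T^{-1/2}\sum_{t\le\lceil Tr\rceil}\langle X_t,h\rangle$. The invariance principle for iid Hilbert-valued variables (Kuelbs, 1973) shows that $M_T$ converges in distribution to $M$ in Hilbert–Schmidt norm. Demeaning replaces Brownian motion by the bridge. Under I(0), $T^{-2}\mathcal K_T(\mathbf Y_0)=M_T^*M_T$. Under I(1),
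$$T^{-2}\mathcal K_T(\mathbf Y_1)=M_T^*M_T+o_p(1),\qquad T^{-4}\mathcal K_T(\mathbf Y_0)=(SM_T)^*SM_T+o_p(1).$$

The Bartlett estimator equals $\{T(q+1)\}^{-1}\sum_JB_J\otimes B_J$. Here $J$ ranges over blocks of $q+1$ consecutive integers, and $B_J$ is the sum of the observations in $J$. Computed from $X'$, or from the sample mean, this operator has trace $o_p(1)$. Computed from $\Psi\varepsilon_t$, it has mean $\Lambda+o(1)$, and both the operator (in Hilbert–Schmidt norm) and its trace have variance $O(q/T)$. By Cauchy–Schwarz, $\widehat\Lambda\to\Lambda$ and $\operatorname{tr}\widehat\Lambda\to\operatorname{tr}\Lambda$ in probability.

Lemma A.1 and the continuous mapping theorem now give the limits. If $S=I$, then
$$V\ge\|M\|^2/\lambda_1\ge\max_k\lambda_k\|W_k\|^2/\lambda_1,$$
which gives (1).

For the corollary, Scheffé's lemma shows that the eigenvalues of $\widehat\Lambda$ converge in $\ell^1$, in probability. Build $M$ and $M'$ from two spectra using the same $e_k$ and $W_k$. Then $E\|M-M'\|_2^2\le EU\sum_k|\lambda_k-\lambda'_k|$. By Lemma A.1 and Pólya's theorem, $G_{\widehat\Lambda}\to G_\Lambda$ uniformly, in probability. The corollary follows. ∎

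**Proof of Proposition 3.2.** *Upper bounds.* We may assume that $\mathcal C<\infty$. If $S=I$, then $F_A>x/\kappa_1$ on the event in (3), and $\|W^{(N)}\|^2\le U$. Apply Lemma A.4 and let $N,p\to\infty$. This gives the upper bound in (ii), and shows that the limit superior in (i) is at most $\mathcal C$. The lower bound in (ii) follows from (1).

For general $S$, fix $\epsilon>0$. Choose $y_0$ such that $L_p(y)\le\mathcal C+\epsilon$ for $y\ge y_0$ and all large $p$. Letting $N,p\to\infty$ in (3) gives
$$P(V>x)\le(\mathcal C+\epsilon)P(U>x)+K\,E\big[(1+\|SW^{(3)}\|^{-1})\,1_{\Omega_x}\big],$$
where $K$ is a constant and $\Omega_x=\{U\ge x,\ \|SW\|^2\le\theta_1y_0\}$. The factor $\|SW^{(3)}\|^{-1}$ is square integrable. By Cauchy–Schwarz, it suffices to show that $P(\Omega_x)$ decays faster than every exponential.

Let $P_n$ project onto the first $n$ covariance eigenvectors of $W$. Since $S^*$ has dense range, there is $K_n$ such that $\|P_nw\|\le K_n\|Sw\|+\|w\|/2$ for all $w$. For large $x$, the event $\Omega_x$ therefore implies $\|(I-P_n)W\|^2\ge x/2$. This has probability $O(e^{-x/(8\kappa_{n+1})})$, and $n$ is arbitrary.

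*Lower bound in (i).* Scale so that $\kappa_1=1$, and let $d$ be its multiplicity. Fix $j$ and write $W_j=sf+W'$. Here $s^2\sim\chi^2_d$, $f$ is uniform on the unit sphere of the top eigenspace, $W'$ is orthogonal to that space, and the three are independent. Zolotarev (1961) gives
$$P(U>x)\sim Ee^{\|W'\|^2/2}\,P(\chi^2_d>x).\tag{10}$$
For $k\ne j$, put
$$l_k=\lambda_k/\lambda_j,\qquad\xi_k=\langle W_k,f\rangle,\qquad\zeta_k=\langle SW_k,Sf\rangle/\|Sf\|^2 .$$

Let $s\to\infty$ with everything else fixed. Then $\bar h\to\pm e_j$. Rescale it to $\tilde h$ with $\tilde h_j=1$. The eigenvector equation
$$\|SM\|^2\,\tilde h_k=\sqrt{\lambda_k}\,\langle SW_k,SM\tilde h\rangle$$
shows that $(s\tilde h_k)_{k\ne j}\to(\sqrt{l_k}\,\zeta_k)_{k\ne j}$ in $\ell^2$. Consequently,
$$\|M\tilde h\|^2/\lambda_j=s^2+\|W'\|^2+2\sum_{k\ne j}l_k\zeta_k\xi_k+o(1),$$
$$\langle\Lambda\tilde h,\tilde h\rangle/\lambda_j=1+s^{-2}\sum_{k\ne j}l_k^2\zeta_k^2+o(s^{-2}).$$
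Thus $V=s^2+\|W'\|^2+\sum_{k\ne j}T_k+o(1)$, where $T_k=\xi_k^2-(\xi_k-l_k\zeta_k)^2$.

Since $P(\chi_d^2>x-t)/P(\chi_d^2>x)\to e^{t/2}$, Fatou's lemma and (10) give
$$\liminf_{x\to\infty}\frac{P(V>x,\ \langle\bar h,e_j\rangle^2>1/2)}{P(U>x)}\ge E\exp\Big(\frac12\sum_{k\ne j}T_k\Big).\tag{11}$$
Given $f$, the $T_k$ are independent. Moreover, $\xi_k$ is standard normal and independent of $\eta_k=\zeta_k-\xi_k$. Hence
$$E[e^{T_k/2}\mid f]=E\Big[\int\varphi\big((1-l_k)t-l_k\eta_k\big)\,dt\ \Big|\ f\Big]=|1-l_k|^{-1}.$$
Also $E[|T_k|\mid f]=O(\lambda_k)$. Factor out finitely many terms, apply Jensen's inequality to the rest, and let the number of factored terms grow. This shows that the right side of (11) is at least $c_j$. The events in (11) are disjoint for different $j$, so summing over $j$ completes the proof. ∎

**Proof of Proposition 3.3.** (i) The spacing condition gives $|1-\lambda_k/\lambda_j|\ge c'|k-j|/j$ for $j/2\le k\le2j$. Outside this range, $\lambda_k/\lambda_j$ is bounded away from one and is $O((j/k)^a)$. Dominated convergence of Riemann sums gives
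$$j^{-1}\log c_j\to-\int_0^\infty\log|1-t^{-a}|\,dt=-\pi\cot(\pi/a)<0 .$$

For the remaining parts, rescale so that $\kappa_1=1$ and so that $c_0=1$ for the sequence $\lambda_k$. Then $\log P(U>x)\sim-x/2$.

*Upper bound on $P(V>x)$.* Let $\max\{0,\pi-\pi a/2\}<\phi<\pi/2$. By (9), $|D(z)|^{-1}$ is integrable on the line $z=te^{i\phi}$.

If $|1-z\lambda_{p+1}|\le1$, every factor omitted from $D_p$ has modulus at most one. Otherwise every retained factor has modulus above one. So, for $p\ge2$,
$$|D_p(z)|^{-1}\le|D(z)|^{-1}+|1-z\lambda_1|^{-1}|1-z\lambda_2|^{-1}.$$
The sum in (5) is at most $\operatorname{tr}\Lambda/\sin^2\phi$. Therefore $\sup_pm_p(\phi)<\infty$.

The same argument applies to the sequence $\kappa_n$, for which $a=2$. By (6), for each $\epsilon>0$ we get $L_A(y)\le K_\epsilon e^{\epsilon y}$ for $y\ge1$, uniformly in $N$. Since $V_{N,p}=r^2s_u^2\le r^2$, Lemma A.2 and (4) give, for small $\epsilon$ and $x\ge1$,
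$$P(V_{N,p}>x)\le E\big[L_A(F)\,1\{F>x\}\big]\le Ke^{-x(\cos^2\phi/2-\epsilon)},$$
with $K$ independent of $N$ and $p$. This proves the first inequality in (iii). Together with (1), it also proves (ii).

*Lower bound on $P(V>x)$ for $1<a<2$.* We bound the three factors of the density in Lemma A.2 in turn. Fix a small $\eta>0$, and then a much smaller $\delta>0$.

*Step 1: the factor $f_\Lambda$.* Put $\psi=\pi a/2\in(\pi/2,\pi)$. Tilt $Z\sim N(0,\Lambda)$ by the density
$$|D(-\varrho e^{i\psi})|\exp(-\varrho Q_0\cos\psi-\varrho^2Q_1/2),$$
and let $\varrho\to\infty$. The tilted variances are $\lambda_k/|1+\varrho e^{i\psi}\lambda_k|^2$. Since $\nu\psi=\pi/2$, (9) shows that $\log|D(-\varrho e^{i\psi})|=o(\varrho^\nu)$. The imaginary and real parts of its second formula show that the tilted means of $Q_0$ and $Q_1$ are asymptotic to
$$\bar Q=\nu\varrho^{\nu-1}/\sin\psi\qquad\text{and}\qquad\bar Q\,|\cos\psi|/\varrho .$$

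We have $|1+\varrho e^{i\psi}\lambda|\ge\max\{1,\varrho\lambda\}\sin\psi$. Each term of $Q_0$ and $Q_1$ is therefore negligible, and both concentrate at their means. The same bound gives $Q_2=O_p(\varrho^{-2})$. So $Q_2=o_p(Q_0Q_1)$, because $\nu>1/2$.

It follows that $F$ concentrates at $\bar F=\varrho\bar Q/|\cos\psi|$, and that the log-likelihood ratio is $(\cos^2\psi+o_p(1))\bar F/2$. Under the original law, the event
$$\Omega=\{|Q_0/\bar Q-1|<\delta,\ \ |F/\bar F-1|<\delta,\ \ Q_2<\delta^2Q_0Q_1\}$$
thus has probability at least $\exp\{-(\cos^2\psi+o(1))\bar F/2\}$. As $\Omega$ is open, its probability for the truncated vector has limit inferior at least $P(\Omega)$ when $p\to\infty$. We restrict $(r,h)$ to those values for which $Z=rs_hh$ lies in $\Omega$.

*Step 2: the factor $f_A$.* Choose $B$ with $P(\sum_{n\ge2}\kappa_ng_n^2\le B)\ge1/2$. Let $\mathcal U_r$ be the set of $u$ for which $g=rs_uA^{-1/2}u$ satisfies
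$$g_1^2\ge B\ge\sum_{n\ge2}\kappa_ng_n^2 .$$
Fix $g_2,\dots,g_N$ satisfying the second inequality, and put $a'=\sum_{n\ge2}\kappa_ng_n^2$ and $b'=\sum_{n\ge2}\kappa_n^2g_n^2\le a'$. Then
$$\sqrt{F_A}=(g_1^2+a')/\sqrt{g_1^2+b'}.$$
On $g_1\ge\sqrt B$ this function starts at or below $2\sqrt B$, is at least $g_1$, and has derivative in $[0,1]$. Hence
$$\int_{\mathcal U_r}f_A(r,u)\,du\ge\varphi(r)\qquad\text{for almost every }r>2\sqrt B .$$

As $r\to\infty$, the following hold uniformly in $N$ and $u\in\mathcal U_r$. We have $|g_1|\sim r$ and $rv=(1+O(r^{-2}))Ag$. Consequently $v$ approaches the first coordinate axis, and
$$V_{N,p}=r^2+O(1),\qquad\sigma^2\sim Q_0,\qquad\|A^{1/2}(g-rv)\|=O(1).$$

*Step 3: the factor $\Pi$.* On $\Omega$,
$$\|\Lambda^{1/2}(\xi-rw)\|\le\sqrt{Q_0}+r\sqrt{Q_2/Q_1}\le(1+\delta r)\sqrt{Q_0}.$$
So for large $\varrho$, the rank-one term in (2) has norm at most $K\delta\sqrt{\bar Q}$, where $K$ depends only on $B$.

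The eigenvalues of $P_w\Lambda P_w$ are at most $\lambda_k$. For large $\varrho$, those of $P_vAP_v$ are at most $\vartheta_n=\min\{\kappa_n,\kappa_{n+1}+\delta\}$. By rotation invariance, the operator and Hilbert–Schmidt norms of the Gaussian term in (2) are jointly dominated by those of $(\sqrt{\vartheta_n}\,g_{nk}\sqrt{\lambda_k})$.

Since $\nu>1/2$, we have $\sum_n\vartheta_n^\nu<\infty$. Apply Lemma A.5 with $\mu_k=\lambda_k$, $t=1-\eta$ and $\epsilon=(1-\eta)\bar Q$. On its event, $\|R\|^2\le(1-\eta/2)\sigma^2$ and $\|R\|_2^2=O(\sigma^2)$. The determinant in $\Pi$ is then bounded below by a positive constant independent of $\varrho$, $N$ and $p$. Therefore
$$\log\Pi\ge-\Big(\mathfrak s(1-\eta)^{-b}\sum_n\vartheta_n^b+\delta\Big)(1-\eta)^{-b}\bar Q^{-b}-O(1).$$
Substituting the values of $\mathfrak s$, $\bar Q$ and $\bar F$, and using $b>1$,
$$\mathfrak s\bar Q^{-b}=\tfrac12\bar F\,(a-1)|\cos\psi|(\sin\psi)^{1+b}\le\tfrac12\bar F\sin^2\psi .$$

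*Conclusion.* Choose $\varrho$ so that $x=(1-2\delta)\bar F$. For large $x$, Lemma A.2 and the three steps give
$$P(V>x)\ge\tfrac12P(\Omega)\inf\Pi$$
after letting $N,p\to\infty$. Let $x\to\infty$, then $\delta\to0$, and then $\eta\to0$. Since $\sum_n\vartheta_n^b\to\beta_a$, we obtain $\limsup\gamma(x)\le\cos^2\psi+\beta_a\sin^2\psi$. Finally, $\beta_a\le\sum_{n\ge2}n^{-2}<1$ for both processes. ∎

**Proof of Proposition 3.4.** By Lemma A.5, $x\log P(U\le x)\to-1/8$. Keeping any finite number of factors in (1) gives
$$\limsup_{x\downarrow0}x\log P(V\le x)\le-\operatorname{tr}\Lambda/(8\lambda_1).$$

For the converse, note that $M^*M$ is the Gram operator of the vectors $\sqrt{\lambda_k}W_k$. Apply Lemma A.5 with $\mu_n=\kappa_n$ and $\vartheta_k=\lambda_k$. The summability condition is exactly $\sum_k\lambda_k^{1/2}<\infty$. On the event of that lemma, $\|M\|^2\le(1+\delta)\epsilon$ and $\bar h$ is within $O(\delta/(1-t))$ of $\pm e_1$. Hence
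$$V\le\{1+O(\delta/(1-t))\}\,\epsilon/\lambda_1 .$$
Letting $\epsilon\to0$, then $\delta\to0$, and then $t\to1$ gives the matching bound.

If $1<a<2$, use $V\ge\kappa_1\|Z\|^2/\lambda_1$ with $Z=\sum_k\sqrt{\lambda_k}g_{1k}e_k$. By Lemma A.5, $\log P(V\le x)\le-c'x^{-b}$ for small $x$, with $c'>0$ and $b>1$. The ratio therefore diverges. ∎
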